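# Identifying timed automata with many clocks and the power of resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Verwer, de Weerdt and Witteveen proved that deterministic timed automata (DTAs) with one clock are identifiable in the limit from polynomial time and data, and that DTAs with two clocks are not. We show that this boundary is set by the pattern of clock resets. The *lag* of a DTA is the largest number of resets of some clocks that can occur without a simultaneous reset of all clocks. One-clock DTAs have lag 0. For every fixed $d$, we prove that DTAs of lag at most $d$ are efficiently identifiable, with any number of clocks and with constants written in binary. They are also learnable in polynomial time from membership and equivalence queries. Each increase of $d$ gives an exponential gain in succinctness.

Among classes defined by a regular set of permitted reset sequences, the result is best possible: such a class is efficiently identifiable exactly when its lag is bounded. We also prove that the class of all DTAs of finite lag is polynomially distinguishable.

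**Keywords:** deterministic timed automata, identification in the limit, query learning, clock resets

## 1. Introduction

A timed automaton [1] describes a real-time system by means of clocks that measure the time between events. Often several measurements are in progress at once. A transaction may have an overall deadline, for instance, while each of its stages has a deadline of its own. When such a model has to be inferred from labeled observations, neither the clocks nor their resets are visible. Moreover, the constants may be large, so an efficient method must be polynomial in their number of digits.

Verwer, de Weerdt and Witteveen [13] studied this problem for integer time values, in the framework of identification in the limit from polynomial time and data [7]. Their main theorem is that deterministic timed automata (DTAs) with one clock are efficiently identifiable. They also showed that two-clock DTAs are not, because two of them may differ only on exponentially long strings. They asked whether a larger class than the one-clock DTAs is efficiently identifiable, and proposed the DTAs whose guards each test a single clock as a candidate.

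Later work has mostly concerned learning from queries in dense time. An et al. [2] learn one-clock DTAs with polynomial complexity if the teacher reveals the resets, and with exponential complexity otherwise. Xu, An and Zhan [15] find the resets with a constraint solver. Doveri, Ganty and Srivathsan [8] learn a canonical one-clock automaton whose guards are regions. Waga [14] and Teng, Zhang and An [12] learn DTAs with several clocks, with exponential worst-case bounds. None of these results gives polynomial time and data for several clocks with hidden resets and binary constants.

We obtain such bounds by restricting how long the clocks can stay out of step. Call a reset *total* if it affects all clocks, and *partial* otherwise. The *lag* of a DTA is the largest number of partial resets on a path without a total reset. We prove the following.

1. If a regular set of reset sequences permits unbounded lag, then the DTAs that follow it are not efficiently identifiable, even when each guard tests one clock (Theorem 1).
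2. The class of all DTAs of finite lag is polynomially distinguishable (Theorem 2).
3. For every fixed $d$, the DTAs of lag at most $d$ are learnable from queries in polynomial time (Theorem 3) and efficiently identifiable from labeled examples (Theorem 4).
4. A class defined by a regular set of reset sequences is efficiently identifiable if and only if its lag is bounded (Theorem 5).

The third item is our main result. The main theorem of [13] is the case $d=0$ of Theorem 4. The other cases cannot be obtained by translating to one clock, since lag 1 is already exponentially more succinct than nondeterministic one-clock automata (Proposition 20). Thus larger efficiently identifiable classes exist, although the candidate proposed in [13] is not one of them.

Sections 2 and 3 contain the definitions. Section 4 proves the negative result, Section 5 bounds the length of distinguishing strings, and Section 6 gives the identification algorithm. Sections 5 and 6 each begin by naming the techniques they borrow. Section 7 draws the consequences for the power of resets, and Section 8 concludes.

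## 2. Timed automata

As in [13], time values are natural numbers. A *timed string* over a finite alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_k,t_k)$ of symbols and delays. Its *length* is $k$, and its $i$-th event occurs at time $t_1+\dots+t_i$. The empty string is $\lambda$. We write $t+z$ for the string $z$ with its first delay increased by $t$, and put $t+\lambda=\lambda$.

**Definition 1.** *(DTA)* A timed automaton is a tuple $\mathcal A=(Q,X,\Sigma,\Delta,q_0,F)$ of states, a nonempty set of clocks, symbols, transitions, a start state and final states. A transition $\langle q,q',a,g,R\rangle$ has a source, a target, a symbol, a guard $g$ and a reset set $R\subseteq X$. A guard is a conjunction of constraints $x\le c$ and $x\ge c$ with $x\in X$ and $c\in\mathbb N$.

A *timed state* is a pair $(q,v)$ with $v:X\to\mathbb N$. To read $(a,t)$, the automaton adds $t$ to all clocks, takes an $a$-transition whose guard holds, and sets the clocks in its reset set to 0. Computations start in $(q_0,\mathbf 0)$. The language $L(\mathcal A)$ consists of the strings with a computation ending in $F$. The automaton is a *DTA* if no string has two computations.

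We give every DTA a rejecting sink, which it enters without a reset when no transition is enabled. If several transitions are enabled in an unreachable timed state, the first is taken. Thus every timed state has exactly one successor for each $(a,t)$. We assume that every state other than the sink lies on a path from $q_0$ in the transition graph.

The *size* of an automaton or a string is the number of bits in its description, with all numbers in binary.

**Definition 2.** *(lag)* A transition is *total* if its reset set is $X$, and *partial* if its reset set is neither $X$ nor empty. The *lag* of a DTA is the supremum of the number of partial transitions on a path that contains no total transition.

Transitions without a reset are not restricted. The lag is finite exactly when every cycle with a partial transition also has a total one, and it is then less than $|Q|$.

**Example 1.** Consider a protocol that repeats the following transaction. The event *open* resets $x$ and $y$, and the event *send* resets $y$. Any number of *poll* events follow, without resets. Finally, *acknowledge* must occur with $y\le200$ and $x\le1000$. This DTA has lag 1. If each transaction may use *send* up to $d$ times, the lag is $d$. If it may do so any number of times, the lag is infinite.

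Bounded lag limits the information in a timed state, whatever the number of clocks. A *position* of a string is its start or one of its events. We regard all clocks as reset at the start.

**Lemma 3.** *Let $\mathcal A$ have size $s$ and lag at most $d$. Consider strings whose positions carry labels from a fixed set of $\gamma$ labels. For each string, record the state it reaches and, for every clock, the label of the position of its last reset. There are at most $((s+1)\gamma)^{d+1}$ different records.*

*Proof.* A record is determined by the state, the label of the last total reset, and the list of at most $d$ later partial transitions with their labels. This gives at most $s\gamma(s\gamma+1)^d$ possibilities. □

**Definition 4.** *(reset discipline)* A *reset discipline* for a clock set $X$ is a nonempty, prefix-closed regular language $\mathcal R$ whose letters are nonempty subsets of $X$. The class $\mathrm{DTA}(\mathcal R)$ consists of the DTAs with clock set $X$ in which the nonempty reset sets along every path from $q_0$ spell a word of $\mathcal R$. The discipline is *bounded* if, for some $d$, none of its words has $d+1$ consecutive letters different from $X$.

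The one-clock DTAs and the two-clock DTAs are classes of this form, with all words permitted.

## 3. Efficient identification in the limit

A *sample* for a language $L$ is a finite set of timed strings, each labeled according to its membership in $L$. Its size is the total size of these strings. The alphabet is given to the algorithm as part of its input.

**Definition 5.** *(efficient identification [7, 13])* A class $\mathcal C$ of DTAs is *efficiently identifiable* if there is a polynomial-time algorithm from samples to DTAs with the following property. For every $\mathcal A\in\mathcal C$ there is a sample $S_{cs}$ for $L(\mathcal A)$, of size polynomial in that of $\mathcal A$, such that the algorithm returns a DTA for $L(\mathcal A)$ on every sample for $L(\mathcal A)$ that contains $S_{cs}$. The sample $S_{cs}$ is a *characteristic set*.

**Definition 6.** *(polynomial distinguishability)* A class is *polynomially distinguishable* if any two inequivalent members disagree on a string whose length is bounded by a fixed polynomial in their sizes.

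**Lemma 7** ([13, Lemma 9]). *Every efficiently identifiable class is polynomially distinguishable.*

We will construct characteristic sets from an algorithm in Angluin's query model [3]. A *membership query* asks whether a timed string belongs to the target language. An *equivalence query* proposes a DTA, and receives either confirmation or a misclassified string, called a counterexample. Neither query reveals states, clock values or resets.

## 4. Unbounded reset disciplines are not efficiently identifiable

The negative result of [13] uses a loop that resets one clock and never resets another. A discipline may forbid such a loop and still have unbounded lag, for example by cycling through $\{x,y\},\{y,z\},\{z,x\}$. We show that every repeatable sequence of partial resets can force long strings.

**Proposition 8.** *Let $\mathcal R$ be an unbounded discipline. For every $M\ge2$, the class $\mathrm{DTA}(\mathcal R)$ contains an automaton of size $O(\log M)$ whose language is nonempty and contains no string of length less than $M$. Each of its guards mentions only one clock.*

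*Proof.* Take a word of $\mathcal R$ with a factor that avoids the letter $X$ and is longer than the number of states of a finite automaton for $\mathcal R$. Pumping inside this factor gives words $\alpha$ and $\beta$ such that $\beta$ is nonempty and avoids $X$, and every prefix of $\alpha\beta\beta\cdots$ lies in $\mathcal R$. Write $\beta\beta\cdots=R_1R_2\cdots$ and $p=|\beta|$.

Our automaton first performs the resets of $\alpha$ under the guard $x\le0$, for any clock $x$, so that no time passes. It then takes steps $j=1,2,\dots$ on the symbol $a$, where step $j$ resets $R_j$. After each step it may *exit* by two transitions on the symbol $b$. These have no resets and lead to the only final state, which has no outgoing transitions.

*Case 1: some clock $x$ is not reset in $\beta$.* This is essentially the construction of [13]. Choose $y\in R_1$. The steps form a cycle of length $p$, and all have the guard $y\le1$. The two exit guards are $x\ge M$ and $y\le1$, in this order. An accepted string has duration at least $M$ and no delay greater than 1, so its length is at least $M$. Such a string exists: go around the cycle $M$ times, waiting one unit before the first step of each lap.

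*Case 2: every clock is reset in $\beta$.* There are at least two clocks. Color them with 0 and 1, using both colors. At step $j$, take the first clock outside $R_j$, let $\chi_j$ be the color opposite to its own, and give the color $\chi_j$ to all clocks in $R_j$. Both colors remain present.

The *age* of a clock after step $j$ is $j-i$, where $i$ is the last step that reset it, or 0 if there is none. Ages are less than $p$. The state after step $j$ stores $j\bmod p$, the colors and the ages. Hence the number of states does not depend on $M$.

For the guard of step $j$, choose a clock $x$ that has color $\chi_j$ before the step. If its age is $g$, require $x=(g+1)(M+\chi_j)$. By induction, step $j$ can occur only at time $j(M+\chi_j)$, and a clock of color $\chi$ and age $g$ after that step was last reset at time $(j-g)(M+\chi)$.

For the exit after step $j$, choose a clock $x$ of color 0 and a clock $y$ of color 1, with ages $g$ and $g'$. The first guard is $x=(g+1)M$ and the second is $y=g'(M+1)$. They hold exactly at the times $(j+1)M$ and $j(M+1)$, respectively. The exit therefore requires $j\ge M$. Conversely, the prescribed times of steps $1,\dots,M$ are nondecreasing, and after step $M$ both exit transitions can be taken at time $M(M+1)$. □

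**Theorem 1.** *If $\mathcal R$ is unbounded, then $\mathrm{DTA}(\mathcal R)$ is neither polynomially distinguishable nor efficiently identifiable. The same holds for its subclass in which every guard mentions one clock.*

*Proof.* Compare the automaton of Proposition 8 with a copy that has no final state, and apply Lemma 7. □

## 5. DTAs with finite lag are polynomially distinguishable

Two automata of finite lag need not make their total resets at the same events. Their product can therefore have infinite lag, and may contain states that only exponentially long strings reach. We instead use the transitivity of equivalence.

The general method is to study the lengths of shortest distinguishing strings for a small set of special pairs. We take it from the work of Böhm, Göller and Jančar on one-counter automata [5]. Part (iv) of Lemma 9 is a form of the periodicity argument in [13, Lemma 18].

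Throughout this section, $\mathcal A_1$ and $\mathcal A_2$ have lag at most $d$ and $n$ states in total. Let $\mu$ be one more than their largest constant. We cap all clock values at $\mu$, which changes no computation and leaves finitely many timed states. We consider the timed states of both automata, reachable or not. Write $c+t$ for the result of waiting $t$ units in $c$, and $c+\infty$ for $c+\mu$.

Let $e(c,c')$ be the least length of a string accepted from exactly one of $c$ and $c'$, or $\infty$ if there is no such string.

**Lemma 9.** *For all timed states the following hold.*

(i) $e(c,c'')\ge\min\{e(c,c'),e(c',c'')\}$. *In particular, $e(c,\tilde c)>e(c,c')$ implies $e(\tilde c,c')=e(c,c')$.*

(ii) $e(c+t,c'+t)\ge e(c,c')$.

(iii) *If $0<e(c,c')<\infty$, then some $(a,t)$ takes $(c,c')$ to a pair whose $e$-value is exactly one less.*

(iv) *The value $e(c,c+t)$ is the same for all $t\ge1$. Denoting it by $\iota(c)$, we have $\iota(c')\ge\min\{\iota(c),e(c,c')\}$.*

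*Proof.* Part (i) holds because agreement on all strings below a given length is an equivalence relation. For (ii), if $z$ distinguishes $c+t$ from $c'+t$, then $t+z$ distinguishes $c$ from $c'$. For (iii), read the first event of a shortest distinguishing string.

For (iv), let $t,t'\ge1$ and $N=e(c,c+t)$. By (i) and (ii), $e(c,c+jt)\ge N$ for every $j$, so $e(c,c+\infty)\ge N$. By (ii), $e(c+t',c+\infty)\ge N$, and hence $e(c,c+t')\ge N$. Exchanging $t$ and $t'$ gives equality. The last claim follows by applying (i) and (ii) along $c',\,c,\,c+1,\,c'+1$. □

The *height* of a state is the largest number of partial transitions on a path from it without a total transition. The height $h(c)$ of a timed state is that of its state. Heights lie in $\{0,\dots,d\}$. A transition without a reset does not increase the height, and a partial transition decreases it.

An *anchor* is a timed state in which all clocks equal 0 or all clocks equal $\mu$. There are at most $2n$ anchors. For each anchor $p$ and each $h\le d$, choose a timed state $b(p,h)$ that maximizes $e(p,\cdot)$ among the timed states of height at most $h$. Such timed states exist because the sink has height 0.

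A *base ray* is a set $\{(q,v)+t:t\in\mathbb N\}$, where $v$ is the valuation of some $b(p,h)$ and $q$ is any state of the same automaton. There are at most $2(d+1)n^2$ base rays. Their union is closed under steps without a reset.

**Definition 10.** *(critical values)* The *critical values* are 0 and the values
$$e(p,p'),\qquad e(p,b(p,h)),\qquad \max_{c\in\rho}e(p,c),$$
for all anchors $p,p'$, all $h\le d$ and all base rays $\rho$.

Since $n\ge2$, their number is at most
$$1+4n^2+2(d+1)n+4(d+1)n^3\le7(d+1)n^3 .$$

**Lemma 11.** *Let $g=10(d+1)^2n^4$. If some pair of timed states has the finite $e$-value $N$, then $[N-g,N]$ contains a critical value.*

*Proof.* Suppose not, and put $N_0=N-g$. Then $N_0>0$, and

$$\text{every critical value that is at least }N_0\text{ exceeds }N.\tag{1}$$

Call an anchor $p$ *steady* if $\iota(p)\ge N_0$. As $\iota(p)=e(p,p+\infty)$ is critical, a steady anchor has $\iota(p)>N$.

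*A sequence of pairs.* Starting from the given pair, we use Lemma 9(iii) to construct $g+1$ pairs with values $N,N-1,\dots,N_0$. A pair that contains an anchor is a *checkpoint*. By (1), it consists of one anchor $p$ and one other timed state $c$ that is not an anchor, its *partner*. Before taking the next step from a checkpoint, we replace $p$ as follows.

- If $p$ is steady, replace it by $c+\infty$. Lemma 9(iv) gives $\iota(c)\ge N_0$, so $e(p,c+\infty)\ge N_0$. By (1), this value exceeds $N$.
- Otherwise replace it by $b(p,h(c))$. We have $e(p,b(p,h(c)))\ge e(p,c)\ge N_0$, so this value also exceeds $N$.

By Lemma 9(i), the replacement preserves the value of the pair. In both cases the replacement has height at most $h(c)$.

*Two facts about checkpoints.* If $t\ge1$ and both $e(p,c)$ and $e(p,c+t)$ are at least $N_0$, then $\iota(c)\ge N_0$, and so $p$ is steady. This has two consequences.

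(a) *If the partner of a checkpoint lies on a base ray, its anchor is steady.* By (1), the maximum of $e(p,\cdot)$ on the ray exceeds $N$. It is therefore attained at a second point of the ray, and the preceding observation applies.

(b) *A checkpoint $(p,c)$ is never followed by a checkpoint $(p,c+t)$.* The values differ, so $t\ge1$ and $p$ is steady. But then
$$e(p,c+t)\ge\min\{\iota(p),e(p+t,c+t)\}\ge e(p,c),$$
whereas the values decrease.

*The number of checkpoints.* Consider consecutive checkpoints $(p,c)$ and $(p',c')$. The partner $c'$ descends either from $c$ or from the replacement of $p$. Call the second case a *switch*. The descent has no total transition, since that would create an earlier checkpoint or make $c'$ an anchor. Hence $h(c')\le h(c)$, and equality implies that the descent has no reset at all.

Now consider the checkpoints whose partners have one given height. They are consecutive. At a switch between two of them, $p$ is not steady, because every descendant of $c+\infty$ without resets is an anchor. So the new partner descends without resets from $b(p,h(c))$, and lies on a base ray. Until the next switch at this height, all partners lie on base rays, and their anchors are steady by (a). A second switch at this height is therefore impossible.

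These checkpoints thus form at most two groups, in each of which the partners descend from one another without resets. By (b), no two checkpoints of a group have both the same anchor and the same state in their partner. A group therefore has at most $2n^2$ members, and there are at most $4(d+1)n^2$ checkpoints in all.

*The distance between checkpoints.* Cut the sequence just before each checkpoint, and consider the pairs after replacement. Within a piece, neither component takes a total transition, so at most $2d$ steps involve a reset. During a stretch without resets, no pair of states repeats. Otherwise the later pair of timed states would arise from the earlier one by waiting, contrary to Lemma 9(ii). So a piece has at most $(2d+1)n^2$ pairs, and
$$g+1\le\bigl(4(d+1)n^2+1\bigr)(2d+1)n^2<10(d+1)^2n^4 .$$
This is a contradiction. □

**Theorem 2.** *Two inequivalent DTAs of lag at most $d$, with $n$ states in total, disagree on a string of length at most $77(d+1)^3n^7$. Its delays can be chosen to exceed the largest constant by at most 1. In particular, the class of all DTAs of finite lag is polynomially distinguishable.*

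*Proof.* Let $N$ be the $e$-value of the two initial timed states. By Lemma 9(iii), each of $0,\dots,N$ is the value of some pair. Lemma 11 then gives $N+1\le(g+1)\cdot7(d+1)n^3\le77(d+1)^3n^7$. Delays greater than $\mu$ may be replaced by $\mu$. For the last claim, a finite lag is less than $n$. □

This also extends the coNP bound for one clock in [13, Corollary 21].

**Corollary 12.** *Equivalence of DTAs of finite lag is coNP-complete.*

*Proof.* Theorem 2 provides polynomial certificates of inequivalence. Hardness follows from the subset-sum encoding of [10]. Given positive weights $w_i$ and a target $w$, take a chain whose $i$-th step resets $y$ under either the guard $y=0$ or the guard $y=w_i$. End it with the guard $y=0\wedge x=w$. This DTA has finite lag, and its language is empty exactly when no subset of the weights sums to $w$. □

## 6. DTAs with bounded lag are efficiently identifiable

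Fix $d$. Let $\mathcal A$ be an unknown DTA of size $s$ and lag at most $d$, and let $L=L(\mathcal A)$. We first learn $L$ from queries, knowing only $d$ and $\Sigma$.

The algorithm keeps a partition of the clock values into intervals, and a set of timed strings called *roots*. It tries to describe the behavior after each root, up to the next total reset, while remembering the times of at most $d$ events. We show that every failed attempt, once the round number is large enough, makes one of two kinds of progress:

- it narrows an interval around a constant of $\mathcal A$;
- it adds a root that reaches a timed state $(q,\mathbf 0)$ not reached by any earlier root.

An attempt examines a number of objects that is polynomial in the current number of intervals and roots. Keeping something from each of them would compound this polynomial from round to round. The main difficulty is therefore to select a small amount of new data that is certain to make progress.

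We use observation tables as in [3], the counterexample analysis of Rivest and Schapire [11], and interval splitting in the manner of Bshouty et al. [6]. Choosing resets by a safety game is an idea from the determinization method of Bertrand et al. [4], where the automaton is known.

### 6.1. Symbolic strings

The algorithm stores a finite set $G$ of roots, initially $\{\lambda\}$, and a finite set $K\subseteq\mathbb N$, initially $\{0,1\}$. The *intervals* are the sets $[k,k')$ for consecutive elements of $K$, together with $[\max K,\infty)$. To *split* a bounded interval with more than one element, add its midpoint to $K$. To split $[k,\infty)$, add $2k$. Splitting a singleton does nothing. The lengths of bounded intervals remain powers of two.

The *thresholds* of $\mathcal A$ are the numbers $c$ for its constraints $x\ge c$, and $c+1$ for its constraints $x\le c$. An interval is *mixed* if it contains both $c-1$ and $c$ for some threshold $c$. There are at most $s$ mixed intervals. The algorithm does not know which they are.

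**Cells.** We measure time from the end of a root. Let $P$ be the set of times of all positions of all roots, each measured from the end of its own root. Thus $P$ consists of nonpositive integers and contains 0. Put
$$O=P+K,\qquad D=\{k+o-o':k\in K,\ o,o'\in O\}.$$

For $0\le\ell\le d+1$, a *point* of level $\ell$ is an integer tuple $r=(r_0,\dots,r_\ell)$ with $0=r_0\le\dots\le r_\ell$. A *term* of level $\ell$ is an expression $r_i+o$ with $i\le\ell$ and $o\in O$. When a point is given, we identify a term with its value.

Two points of the same level lie in the same *cell* if they satisfy the same inequalities $r_i-r_j\ge f$ with $f\in D$. Cells have the following properties.

**(C1)** For terms $\theta,\theta'$ and $k\in K$, the truth of $\theta-\theta'\ge k$ is constant on a cell. This follows from the definition of $D$. In particular, the order of two terms and the interval containing their nonnegative difference are constant on a cell.

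**(C2)** Write points of level $\ell+1$ as $(r,T)$. For all points of a cell $C$ of that level, the part $r$ lies in one cell $Z$. We say that $C$ *lies over* $Z$. Given $r\in Z$ and $T\ge r_\ell$, membership of $(r,T)$ in $C$ is a conjunction of bounds on the differences $T-r_i$. Different cells over $Z$ give incompatible conjunctions.

**(C3)** The number $\kappa$ of cells is at most $(d+2)(|D|+1)^{(d+2)^2}$. Each cell is a system of difference constraints. Shortest-path computations therefore list the cells and their least points in polynomial time. The entries of these points are at most $(d+1)(1+\max_{f\in D}|f|)$.

For a cell $C$ of level $\ell+1$, let $\lfloor C\rfloor$ be the term of level $\ell$ with the largest value not exceeding $T$, with ties broken in a fixed order. It exists because $r_\ell\le T$. By (C1), it is the same for all $(r,T)\in C$.

**Definition 13.** *(symbolic strings)* A symbolic string $\sigma$ is a root followed by a sequence of *letters*. It has a cell $Z(\sigma)$, a term $\mathrm{end}(\sigma)$, and an *instance* $\sigma(r)$ for each $r\in Z(\sigma)$. Its *level* is that of its cell, and its *length* is its number of letters.

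A root $u$ has the cell $\{(0)\}$, the end $r_0$ and the instance $u$.

A *move* at a string $\sigma$ of level $\ell\le d$ is a pair $(a,C)$, where $a\in\Sigma$ and $C$ is a cell over $Z(\sigma)$ on which $T\ge\mathrm{end}(\sigma)$. It gives rise to two letters.

- The *drop* $(a,C,\mathrm{drop})$ appends the event $a$ at time $\lfloor C\rfloor$. The cell remains $Z(\sigma)$, and the end becomes $\lfloor C\rfloor$.
- The *mark* $(a,C,\mathrm{mark})$ appends the event $a$ at time $r_{\ell+1}$. The cell becomes $C$, and the end becomes $r_{\ell+1}$.

The string obtained by marking a move is its *probe*. Marks at level $d$ are used only to form probes, and do not otherwise count as letters of $\sigma$.

A mark remembers the time of an event. A drop forgets that time and substitutes a term for it. We have $\lfloor C\rfloor\ge\mathrm{end}(\sigma)$ on $C$, and hence on all of $Z(\sigma)$ by (C1). So every instance is a well-formed timed string.

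Consider the time differences between an event appended by a letter of $\sigma$ and an earlier position of $\sigma(r)$, including the positions of the root. Let $I(\sigma)$ be the set of intervals that contain these differences. The time of every position is a term, so the interval of each difference does not depend on $r$. Call $\sigma$ *pure* if no interval of $I(\sigma)$ is mixed.

**Lemma 14.** *The automaton $\mathcal A$ takes the same sequence of transitions on all instances of a pure string.*

*Proof.* The instances share their root. Suppose that the transitions agree before some appended event. At that event, the value of each clock is the time since one particular position, the same in all instances. These values lie in one interval, which is not mixed. So the same constraints hold, and the same transition is taken. □

### 6.2. An algorithm for learning DTAs with bounded lag

The algorithm works in rounds $m=1,2,\dots$. The sets $G$ and $K$ change only at the end of a round.

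**Tests.** A *test* is a triple $(r,T,z)$ of a point, a time and a timed string. It *applies* to $\sigma$ if $r\in Z(\sigma)$ and $T\ge\mathrm{end}(\sigma)$. Its *outcome* $\langle\sigma;r,T,z\rangle$ says whether
$$\sigma(r)\,\bigl((T-\mathrm{end}(\sigma))+z\bigr)\in L .$$
In words, we read $\sigma(r)$, wait until time $T$, and then read $z$. An outcome costs one membership query. If a letter $\xi$ appends $a$ at time $\theta$, then
$$\langle\sigma\xi;r,T,z\rangle=\langle\sigma;r^-,\theta,(a,0)((T-\theta)+z)\rangle,\tag{2}$$
where $r^-=r$ for a drop, and $r^-$ is $r$ without its last entry for a mark.

The *options* of a move $(a,C)$ at $\sigma$ are its drop $\xi$ and a *jump* to each root $u\in G$. A test $(r,T,z)$ with $(r,T)\in C$ *refutes*

- the drop, if $\langle\sigma;r,T,(a,0)z\rangle\ne\langle\sigma\xi;r,T,z\rangle$;
- the jump to $u$, if $\langle\sigma;r,T,(a,0)z\rangle\ne\langle u;(0),0,z\rangle$.

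Each round collects a set $E$ of tests. The *profile* of $\sigma$ consists of its root, its last letter if it has one, the outcomes of the applicable tests in $E$, and the options refuted by tests in $E$. The last letter determines the cell and the end. Hence strings with equal profiles have the same moves, and the same tests apply to them.

A test *separates* two strings if it has different outcomes on them.

**Lemma 15.** *If two strings have the same root and last letter but different profiles, a test that separates them can be computed. If $\sigma$ and $\sigma'$ have equal profiles but $\sigma\xi$ and $\sigma'\xi$ do not, a test that separates $\sigma$ and $\sigma'$ can be computed. In both cases its timed string is at most two events longer than that of a test in $E$.*

*Proof.* In the first situation, either a test in $E$ separates the strings, or such a test refutes an option at just one of them. In the latter case one of the outcomes in the definition of refutation differs between them. By (2), that outcome is the outcome of a test on the strings themselves. For the second claim, apply the first to $\sigma\xi$ and $\sigma'\xi$, and use (2) once more. □

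**The table.** We choose *representatives* by breadth-first search, starting with the roots. For each representative $\sigma$ of length less than $m$ and each of its letters $\xi$, let $\mathrm{next}(\sigma,\xi)$ be the representative with the profile of $\sigma\xi$. If there is none yet, $\sigma\xi$ becomes that representative.

For a symbolic string $\sigma$ of length at most $m$ and level at most $d$, let $[\sigma]$ be the representative reached by following $\mathrm{next}$ from its root. It has the same root and last letter as $\sigma$, and is no longer than $\sigma$.

**The game.** The *open* letters of a move are its drop, if no test in $E$ refutes it, and its mark, if the level is less than $d$. We assign ranks to representatives inductively.

- A representative of length $m$ has rank 0.
- Any other representative has rank at most $j+1$ if it has a move for which all jumps are refuted and all open letters lead, by $\mathrm{next}$, to rank at most $j$.

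A representative is *lost* if it has a finite rank. For each representative of positive rank, fix a move that witnesses this rank, its *chosen move*.

**If a root is lost.** Pick one lost root $u$ and define its *plays*. The root $u$ is a play. If $\sigma$ is a play of length less than $m-1$, and $\xi$ is an open letter of the chosen move of $[\sigma]$, then $\sigma\xi$ is a play. The ranks of the representatives $[\sigma]$ strictly decrease along a play. They stay positive because plays are shorter than $m$. The *probe of a play* $\sigma$ is the probe at $\sigma$ of the chosen move of $[\sigma]$.

A play is determined by its length and the positions of its at most $d$ marks. So there are at most $m^{d+1}$ plays, however large the table is.

The plays are *consistent* if $\sigma\xi$ and $[\sigma]\xi$ have equal profiles for every play $\sigma$ and every letter $\xi$ of $\sigma$. By induction, each play $\sigma$ then has the profile of $[\sigma]$. If the plays are not consistent, take a shortest play $\sigma$ at which the condition fails. The same induction shows that $\sigma$ and $[\sigma]$ have equal profiles, and Lemma 15 gives a test that separates them.

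**If no root is lost.** We build a DTA $\mathcal H$ with clocks $x_0,\dots,x_d$. Its states are the representatives that are not lost, and its start state is $\lambda$. A state is final if its instance at the least point of its cell belongs to $L$.

For each state $\sigma$ of level $\ell$ and each move $(a,C)$ at $\sigma$, there is one $a$-transition. Its guard is the conjunction from (C2), with $x_i$ in place of $T-r_i$.

- If some jump of the move is not refuted, the transition goes to that root and resets all clocks.
- Otherwise, since $\sigma$ is not lost, some open letter $\xi$ leads to a representative that is not lost. The transition goes there. It resets $x_{\ell+1}$ if $\xi$ is a mark, and nothing if $\xi$ is a drop.

By (C2), $\mathcal H$ is deterministic. Its lag is at most $d$, because every partial transition raises the level and only total transitions lower it.

**Lemma 16.** *From a counterexample to $\mathcal H$, one of the following can be computed in polynomial time:*

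(i) *a representative that is not pure;*

(ii) *a test that separates two strings of length at most $m$ with equal profiles;*

(iii) *a test that refutes a previously unrefuted option at a representative.*

*Proof.* When $\mathcal H$ is in a state $\sigma$ of level $\ell$, put $T=x_0$ and $r_i=x_0-x_i$ for $i\le\ell$. We claim that $r\in Z(\sigma)$ and $T\ge\mathrm{end}(\sigma)$. This holds initially, and waiting preserves it. At the next event, the cell of $(r,T)$ gives a move, whose transition is enabled. A jump leads to $r=(0)$ and $T=0$. A mark extends $r$ by $T$. A drop keeps $r$, and the new end is $\lfloor C\rfloor\le T$. This proves the claim.

Let the counterexample $w$ have length $k$. Let $\sigma_i,r^i,T_i$ be these data after $i$ events, and let $z_i$ be the unread suffix. Put
$$\beta_i=\langle\sigma_i;r^i,T_i,z_i\rangle .$$
Then $\beta_0$ is the true label of $w$, and $\beta_k$ is the true label of $\sigma_k(r^k)$. If $\beta_k$ differs from the answer of $\mathcal H$ on $w$, two instances of $\sigma_k$ have different labels. By Lemma 14 we are in case (i).

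Otherwise $\beta_0\ne\beta_k$, so $\beta_{i-1}\ne\beta_i$ for some $i$. Let $(a,t)$ be the $i$-th event and $T=T_{i-1}+t$. Then
$$\beta_{i-1}=\langle\sigma_{i-1};r^{i-1},T,(a,0)z_i\rangle .$$
If the $i$-th transition is a jump, the test $(r^{i-1},T,z_i)$ refutes it, which is case (iii).

If the transition uses a letter $\xi$, query $\beta'=\langle\sigma_{i-1}\xi;r^i,T,z_i\rangle$. If $\beta'\ne\beta_i$, this test separates $\sigma_{i-1}\xi$ from $\sigma_i$, which is case (ii). Otherwise $\beta'\ne\beta_{i-1}$. For a mark these two outcomes concern the same timed string. So $\xi$ is a drop, and the test refutes it. □

**Votes.** A round may become too large because many strings are impure. We then split only the intervals that occur frequently. To *vote* on a list $\Lambda$ of symbolic strings, split every interval that belongs to $I(\sigma)$ for at least $|\Lambda|/(4m)$ entries $\sigma$, counted with multiplicity. The size limit of round $m$ is based on
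$$B=(|G|+1)\,(2|\Sigma|\kappa+1)\,\bigl((m+1)(d+1)|O|\bigr)^{d+1}.$$

**Algorithm 1.** Learning DTAs of lag at most $d$

```
G := {λ};  K := {0, 1}
for m = 1, 2, ... do
    compute the cells and B;  E := ∅;  Λ := the empty list
    repeat 4B² times
        build the table, stopping if it reaches 2B representatives
        if it was stopped then
            vote on these representatives; go to the next round
        else if some root is lost then
            generate the plays of one lost root
            if they are consistent then
                split the intervals in I(σ) for all these plays and probes σ
                add to G the instance of each probe at its least point
                go to the next round
            else
                add the separating test to E
                append the two separated strings to Λ
        else
            ask an equivalence query for H; if it is confirmed, return H
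            apply Lemma 16 to the counterexample
            in case (i):   vote on that one string; go to the next round
            in case (ii):  add the test to E; append the two strings to Λ
            in case (iii): add the test to E; append the representative to Λ
    vote on Λ
```

All splits at the end of a round are made simultaneously, and each interval is split at most once.

### 6.3. The algorithm converges in polynomial time

A round that does not return ends either with a vote or with consistent plays. We treat these cases in turn.

**Lemma 17.** *In a round $m\ge s$, every vote splits a mixed interval.*

*Proof.* The *signature* of a pure string of level at most $d$ consists of its root, its last letter, the state that $\mathcal A$ reaches, and, for each clock, the term giving the time of its last reset. It is well defined by Lemma 14. There are at most $(d+1)|O|$ terms, so Lemma 3 shows that there are at most $B$ signatures.

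Pure strings with equal signatures reach the same timed state, at the same end time, for every point of their common cell. No test separates them. By (2) the same tests refute their options, and by Lemma 15 they have equal profiles for every $E$.

We claim that at least a quarter of the entries in each vote are impure. This is immediate in case (i) of Lemma 16. If the table reaches $2B$ representatives, their profiles are different, so at most $B$ of them are pure.

It remains to consider a vote after $4B^2$ iterations. Call an iteration pure if all the strings it appends are pure. Once two strings have been separated, all pure strings with their two signatures remain separated for the rest of the round. So at most $B^2$ pure iterations separate two strings. Likewise, each combination of a signature, a move and an option is newly refuted at most once. A string has at most $|\Sigma|\kappa(|G|+1)\le B$ options over all its moves, so at most $B^2$ pure iterations refute an option. Hence at least $2B^2$ iterations append an impure string. Since $|\Lambda|\le8B^2$, the claim follows.

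Every impure entry has a mixed interval in its set $I(\sigma)$, and there are at most $s\le m$ mixed intervals. One of them therefore occurs for at least a fraction $1/(4m)$ of the entries, and is split. □

**Lemma 18.** *Suppose that a round $m>(d+1)s$ ends with consistent plays. Then it splits a mixed interval, or it adds a root that ends in a timed state $(q,\mathbf 0)$ of $\mathcal A$ in which no earlier root ends.*

*Proof.* If a play or its probe is impure, a mixed interval is split. So assume that all are pure. Call a play *faithful* if $\mathcal A$ takes a partial transition at each of its marks and resets nothing at each of its drops. The root is faithful.

*Faithful plays have length less than $(d+1)s$.* Otherwise such a play has two prefixes $\sigma$ and $\sigma'$, with $\sigma$ shorter, that have the same level and reach the same state of $\mathcal A$. Only drops lie between them. They therefore have the same cell, and no clock is reset between them. For each point $r$, reading $\sigma(r)$ and waiting until $\mathrm{end}(\sigma')$ leads to the timed state in which $\sigma'(r)$ ends. So every test that applies to $\sigma'$ has the same outcome on $\sigma$.

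The chosen move of $[\sigma']$ is also a move at $\sigma$. By (2), the same options of this move are refuted at $\sigma$ and $\sigma'$. By (2) and Lemma 15, the strings $\sigma\xi$ and $\sigma'\xi$ have equal profiles for each letter $\xi$ of this move. By consistency, the move has the same refuted jumps, open letters and successors at $[\sigma]$ as at $[\sigma']$. Thus the rank of $[\sigma]$ is at most that of $[\sigma']$. This contradicts the decrease of ranks along a play.

Now take a longest faithful play $\sigma$. Its length is less than $m-1$. Let $(a,C)$ be the chosen move of $[\sigma]$. Its probe at $\sigma$ is pure. Hence, for all $(r,T)\in C$, the automaton takes one and the same transition $\delta$ when it reads $a$ at time $T$ after $\sigma(r)$.

*The transition $\delta$ is not partial.* If it were, the bound on the lag would force the level of $\sigma$ to be less than $d$. The mark would be open, and would give a longer faithful play.

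*The transition $\delta$ resets some clock.* Suppose not, and take $(r,T)\in C$. By faithfulness, each clock was last reset at a time $\theta$ that belongs to $P$ or equals some $r_i$. So $\theta+k$ is a term for each $k\in K$, and
$$T\ge\theta+k\iff\lfloor C\rfloor\ge\theta+k .$$
The values of this clock at the times $T$ and $\lfloor C\rfloor$ thus lie in the same interval. That interval is not mixed, since the probe is pure. Consequently $\delta$ is also taken when $a$ is read at time $\lfloor C\rfloor$. As $\delta$ resets nothing, both choices lead to the same timed state at time $T$. No test can then refute the drop at $\sigma$. By consistency it is open at $[\sigma]$, and it gives a longer faithful play.

Therefore $\delta$ is total, and every instance of the probe ends in $(q,\mathbf 0)$, where $q$ is the target of $\delta$. If some root ended in $(q,\mathbf 0)$, no test could refute the jump to it. But all jumps of the chosen move are refuted at $[\sigma]$, and hence at $\sigma$. The instance of the probe that is added to $G$ is thus the required root. □

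**Proposition 19.** *Algorithm 1 returns within $(d+4)s+1$ rounds.*

*Proof.* Fix a threshold $c\ge1$. An unbounded interval containing both $c-1$ and $c$ is split at most $\lceil\log_2c\rceil$ times, since its lower end doubles each time. A bounded interval containing both has length less than $c$, and each split halves it. Summing over the thresholds, mixed intervals are split at most $2s$ times.

There are at most $s$ timed states of the form $(q,\mathbf 0)$. By Lemmas 17 and 18, at most $3s$ rounds after round $(d+1)s$ can therefore end without returning. □

**Theorem 3.** *For every fixed $d$, Algorithm 1 learns every DTA of lag at most $d$ from membership and equivalence queries. Its running time is polynomial in the size of the target and the size of the largest counterexample. Every hypothesis is a DTA with $d+1$ clocks and lag at most $d$, of size polynomial in the size of the target alone.*

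*Proof.* By Proposition 19, it suffices to bound the work in round $m$ polynomially in $m$, $|\Sigma|$ and the size of the counterexamples.

Round $j$ adds at most $j^{d+1}$ roots, each extending an earlier root by at most $j$ events. In round $m$ we thus have $|G|\le1+m^{d+2}$, and every root has fewer than $m^2$ events. Consequently $|I(\sigma)|\le2m^3$ for every symbolic string used in that round.

A vote splits at most $4m\cdot2m^3$ intervals, whatever the length of its list. Consistent plays cause at most $2m^{d+1}\cdot2m^3$ splits. These bounds do not depend on the current sizes of $K$ and $G$. Hence $|K|$, $|P|$, $|O|$ and $|D|$ are polynomial in $m$. By (C3), $\kappa$ and $B$ are polynomial in $m$ and $|\Sigma|$.

Let $V$ be the maximum of the elements of $K$ and the durations of the roots. The elements of $D$ have absolute value at most $3V$. By (C3), a round multiplies $V$ by at most a constant depending on $d$. So all numbers in roots, terms and cells have $O(m)$ bits. This bounds the size of every hypothesis independently of the counterexamples.

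A round has at most $4B^2$ iterations, each adding at most one test. Each test is taken from a counterexample, or is derived from an earlier test by Lemma 15. Such a derivation adds at most two events, and does not increase the sum of $T$ and the duration of $z$. All tests and membership queries therefore have polynomial size. The table has at most $2B$ representatives, and its profiles, ranks and plays are computed in polynomial time. □

### 6.4. Polynomial characteristic sets

We now pass from queries to labeled examples by the simulation of Goldman and Mathias [9]. The simulation gives small characteristic sets only if short counterexamples exist, which Theorem 2 guarantees.

**Theorem 4.** *For every fixed $d$, the DTAs of lag at most $d$, with any number of clocks and with binary constants, are efficiently identifiable in the limit from labeled examples. On every sample, the algorithm returns a consistent DTA of lag at most $d$.*

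*Proof.* Order timed strings by size, and strings of equal size lexicographically. Given a sample $S$, let $\mathcal T_S$ be the tree-shaped one-clock DTA that accepts exactly its positive strings. It has equality guards and resets its clock on every transition.

Run Algorithm 1, answering membership queries from $S$. If a queried string is absent from $S$, stop and return $\mathcal T_S$. Answer an equivalence query with the least string of $S$ that the hypothesis misclassifies. If there is none, return the hypothesis.

The result is consistent with $S$. All answers given during the simulation are correct for the target $\mathcal T_S$, which has lag 0 and polynomial size. By Theorem 3, the simulation takes polynomial time.

Now let $\mathcal A$ have lag at most $d$. Consider the run of Algorithm 1 for $L(\mathcal A)$ in which each counterexample is the least possible. Let $S_{cs}$ consist of the membership queries and counterexamples of this run, with their labels. The hypotheses have lag at most $d$ and polynomial size, so these counterexamples have polynomial size by Theorem 2. By Theorem 3, $S_{cs}$ has polynomial size.

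Let $S\supseteq S_{cs}$ be a sample for $L(\mathcal A)$. By induction on the queries, the simulation on $S$ follows this run. Every queried string is present. For each incorrect hypothesis, the least counterexample overall is present, and so it is also the least one in $S$. The simulation therefore reaches the correct hypothesis and returns it. □

## 7. The power of resets

The positive and negative results together classify all reset disciplines.

**Theorem 5.** *For every reset discipline $\mathcal R$, the following are equivalent.*

1. *$\mathcal R$ is bounded.*
2. *$\mathrm{DTA}(\mathcal R)$ is efficiently identifiable.*
3. *$\mathrm{DTA}(\mathcal R)$ is polynomially distinguishable.*

*Proof.* If $\mathcal R$ is bounded by $d$, every member of $\mathrm{DTA}(\mathcal R)$ has lag at most $d$. So Theorem 4 shows that 1 implies 2. Lemma 7 shows that 2 implies 3, and Theorem 1 shows that 3 implies 1. □

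As Definition 5 permits, the identified automaton accepts the right language but need not follow $\mathcal R$ itself. For unrestricted resets, Theorem 5 gives exactly the separation between one and two clocks found in [13].

Finally, we show that each value of $d$ in Theorem 4 covers languages for which smaller values give only exponential bounds.

**Proposition 20.** *For all $d\ge1$ and $M\ge2$, there is a language with the following properties, where the implied constants depend on $d$.*

1. *It is accepted by a DTA of lag $d$ and size $O(\log M)$.*
2. *Every DTA of lag less than $d$ that accepts it has size $\Omega(M^{1/d})$.*
3. *Every timed automaton with at most $d$ clocks that accepts it, deterministic or not, has $\Omega(M)$ states.*

*Proof.* Take the strings of $2d+1$ events over one symbol whose event times satisfy $T_{d+1+i}=T_i+M$ for $0\le i\le d$, where $T_0=0$. A chain with clocks $x_0,\dots,x_d$ accepts this language. It resets $x_i$ at event $i$ for $1\le i\le d$, and tests $x_i=M$ at event $d+1+i$ for $0\le i\le d$. Its lag is $d$.

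There are at least $(M+1)^{d+1}/(d+1)!$ tuples with $0\le T_1\le\dots\le T_d\le T\le M$. For each of them, read the first $d$ events and wait until time $T$. Exactly one continuation leads to a string of the language. Its events occur after a further $T_i+M-T$ units, for $0\le i\le d$, so it determines the tuple.

In any automaton for the language, choose an accepting computation for each tuple, and take its timed state at this moment. These timed states are pairwise different, since otherwise two continuations could be exchanged. Their clock values are at most $M$.

An automaton with $n$ states and at most $d$ clocks has at most $n(M+1)^d$ such timed states. This proves the third claim. For a DTA of size $s$ and lag less than $d$, label each position by the time elapsed since it. Lemma 3 then gives at most $(s+1)^d(M+1)^d$ such timed states, which proves the second claim. □

## 8. Summary and future work

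Efficient identification extends from one clock to any number of clocks, provided that a bounded number of partial resets occurs between total resets. Under this condition, hidden resets and binary constants can be handled in polynomial time, both from labeled examples and from queries. For regular reset disciplines the condition is also necessary. Polynomial distinguishability holds more generally, whenever each cycle with a partial reset also has a total one.

**Future work.** The degree of the polynomials in Theorems 3 and 4 grows with $d$, whereas the bound of Theorem 2 is polynomial in $d$. We do not know whether the class of all DTAs of finite lag is efficiently identifiable with a single polynomial. Our proofs also use integer time, in the finiteness of the set of capped timed states and in moving an event to the left end of an interval. Extending them to dense time with strict guards remains open. Finally, we have not tried to minimize the exponents, and a practical algorithm would have to generate cells only as they are needed.
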